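# Linear Independent Component Analysis over Finite Fields: Sharp Average-Case Performance for Every Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Independent Component Analysis (ICA) over GF($q$) looks for an invertible matrix that minimizes the sum of the marginal entropies of a $d$-dimensional random vector. Painsky, Rosset and Feder showed that, for binary vectors and a uniform prior, the best matrix saves $o(d)$ bits on average. In this work we determine the saving for every fixed field and every probability vector whose values are assigned to words at random. It equals $d$ times the value of an explicit channel optimization problem, with a relative error of $O(\ln^2 d/d)$ that is uniform over all probability vectors. This error is optimal up to one logarithmic factor. As a consequence, under any exchangeable prior, the saving is $o(d)$ if and only if the $d$ most probable words have vanishing expected mass. For the uniform prior we also obtain a three-term expansion, whose leading term in the binary case is $d^2 2^{-d}$ bits.

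## I. Introduction

Independent Component Analysis over a finite field asks for a lossless representation of a discrete random vector whose components are nearly independent. The sum of the marginal entropies measures the quality of such a representation, since it is the rate needed to compress the components separately. Linear representations are attractive because they are described by only $d^2$ field elements. It is therefore natural to ask how much they achieve when the source was not generated by a linear mixture.

Painsky, Rosset and Feder [1, Theorem 3] studied this question for a binary vector whose distribution is drawn uniformly from the simplex. Their theorem states that the output $\underline Y^*$ of the optimal linear transformation satisfies

$$\lim_{d\to\infty}\frac1d\,\mathbb E\sum_{j=1}^d H(Y_j^*)=1\ \text{bit}.\tag{1}$$

This limit does not give the size of the saving. It also concerns a single prior, whose typical distributions are very different from the sparse and heavy-tailed ones met in practice.

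In this work we address both issues, over every fixed finite field. Our contributions are as follows:

- A formula for the saving of the optimal linear transformation, for every probability vector under a random representation (Theorem 1).
- A proof that the lower bound of [1] is asymptotically tight for all such sources.
- A necessary and sufficient condition on an exchangeable prior for (1) to hold (Theorem 2).
- A three-term expansion under the uniform prior, which replaces the $o(d)$ error implied by (1) with $O(2^{-d}\ln^2 d)$ (Theorem 3).

## II. Previous Work

Minimizing the sum of marginal entropies goes back to Barlow, Kaushal and Mitchison [2]. Yeredor [3] and Gutch et al. [4] treated linear mixtures of independent sources over finite fields. Without a generative model, Painsky, Rosset and Feder [5] showed that a non-linear map, the order permutation, has expected total correlation below $0.0162+O(2^{-d})$ bits under the uniform prior.

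In [1] the same authors gave a lower bound and a greedy algorithm for the linear problem, together with (1). We know of no later sharpening of (1). Under the uniform prior on $m$ words the expected joint entropy is $\psi(m+1)-\psi(2)$ nats [5], where $\psi$ is the digamma function. This bounds the expected saving by $0.61$ bits. However, that bound holds for all invertible maps, so it does not separate linear maps from non-linear ones.

A second line of work concerns random linear codes. Their minimum distance is typically the Gilbert–Varshamov distance [6]. Linial and Mosheiff [7] and Hao et al. [8] obtained finer results by controlling linearly dependent tuples of codewords. We also count dependent tuples. In our problem, however, the coordinates carry arbitrary weights, nearly a full basis of extreme codewords is needed, and the columns of the generator matrix are drawn without replacement.

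Several ingredients of our proofs come from earlier work. Conditioning on a convex set follows Csiszár [9]. Drawing codewords in proportion to a density is the likelihood encoder of Song, Cuff and Poor [10]. Second moments and hypercontractivity are familiar tools in the smoothing of codes [11], [12]. Our comparison of sampling schemes uses Lindeberg's method with a smooth maximum, following Chatterjee [13], who also treated exchangeable variables. Splitting a weight vector into its largest entries and a Euclidean remainder is as in Montgomery-Smith [14].

## III. Linear ICA under a Random Representation

Let $\mathbb F=\mathrm{GF}(q)$ for a fixed prime power $q$, and let $m=q^d$. Entropies are in nats unless bits are specified. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $q$. Throughout, $d$ exceeds a constant that depends only on $q$.

We write $U$ for the uniform distribution on $\mathbb F$, $e_z$ for the point mass at $z$, and $\|\cdot\|$ for the Euclidean norm. For a distribution $P$ on $\mathbb F$, put $D(P)=D(P\|U)=\ln q-H(P)$. Pinsker's inequality and the $\chi^2$ bound give

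$$\tfrac12\|P-U\|^2\le D(P)\le q\|P-U\|^2.\tag{2}$$

### A. Problem Formulation

Fix a probability vector $\underline p=(p_1,\dots,p_m)$ with $p_1\ge\dots\ge p_m$, and let $\tau_N=p_1+\dots+p_N$. A *random representation* lists the words of $\mathbb F^d$ in a uniformly random order $x_1,\dots,x_m$ and sets $P(\underline X=x_i)=p_i$. The Zipf and Beta-Binomial experiments of [1] use randomly chosen representations.

For a nonzero row $a\in\mathbb F^d$, let $P_a$ be the distribution of $a\cdot\underline X$. The *gain* of the optimal linear transformation is

$$G=d\ln q-\sum_{j=1}^dH(Y_j^*)=\max_{a_1,\dots,a_d}\sum_{j=1}^dD(P_{a_j}),$$

where the maximum is over the bases of $\mathbb F^d$. We also put $D^*=\max_{a\ne0}D(P_a)$, so that $G\le dD^*$. Both quantities are random because the representation is.

### B. The Gain of the Optimal Linear Transformation

A *channel* is a list $\nu=(\nu_1,\dots,\nu_m)$ of distributions on $\mathbb F$. Its *cost* is $I(\nu)=\sum_iD(\nu_i)$ and its *output* is $\bar\nu=\sum_ip_i\nu_i$. It is *balanced* if $\frac1m\sum_i\nu_i=U$. Define

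$$\Phi_R(\underline p)=\max\{D(\bar\nu):\ \nu\text{ is balanced},\ I(\nu)\le R\},\qquad \Phi(\underline p)=\Phi_{\ln m}(\underline p).$$

Balance reflects the fact that a nonzero linear form takes all values equally often. The budget $\ln m$ is the information needed to name one row.

**Theorem 1.** *For every probability vector $\underline p$, under a random representation,*

$$\mathbb E\,\big|G-d\,\Phi(\underline p)\big|\le C\,\Phi(\underline p)\ln^2d.$$

*The same bound holds with $dD^*$ in place of $G$. In particular, uniformly in $\underline p$,*

$$\frac1d\,\mathbb E\sum_{j=1}^dH(Y_j^*)=\ln q-\Phi(\underline p)\left(1+O\!\left(\frac{\ln^2d}{d}\right)\right).$$

The proof is given in Appendix A. The error is relative, so the theorem identifies the gain whether it is linear in $d$ or exponentially small. Since $\Phi\le\ln q$, it also determines the expected objective to within $O(\ln^2d)$ nats.

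In the binary case, write $\nu_i(0)=(1+\theta_i)/2$. We then maximize $\sum_ip_i\theta_i$ subject to $\sum_i\theta_i=0$ and a convex cost constraint. With $h$ the binary entropy, Lagrange duality gives

$$\Phi(\underline p)=\ln2-h\Big(\frac{1+\theta^*}2\Big),\qquad \theta^*=\inf_{t>0,\ u\in\mathbb R}\frac1t\Big[d\ln2+\sum_{i=1}^m\ln\cosh\big(t(p_i-u)\big)\Big].$$

### C. The Lower Bound and the Greedy Algorithm

The lower bound of [1] adds the $d$ smallest values of $H(a\cdot\underline X)$, which we take over nonzero rows, and ignores linear independence. The corresponding gain lies between $G$ and $dD^*$. By Theorem 1, the expected gap between this bound and the optimum is $O(\Phi(\underline p)\ln^2d)$. This conclusion does not need the assumption, made in [1], that the sorted rows behave like independent draws.

The algorithm GLICA of [1] scans the rows in order of increasing entropy and keeps each row that increases the rank. This is the greedy algorithm for a minimum-weight basis of a matroid, so it is exactly optimal [15]. Our theorems therefore also describe the output of GLICA.

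### D. Illustrations

Let $N$ be at most a constant multiple of $d$, and let $P$ be a distribution on $\mathbb F$. Take $\nu_i=P$ for $i\le N$, and $\nu_i=U-\frac N{m-N}(P-U)$ for $i>N$. For large $d$ this is a balanced channel, and (2) gives

$$I(\nu)=ND(P)+o(1),\qquad\bar\nu=U+(\tau_N+o(1))(P-U).\tag{3}$$

*Sparse sources.* Let $\underline p$ be uniform on $N$ words, with $N/d\to\rho\in(0,\infty)$. Convexity gives $\Phi\le(\ln m)/N$. By (3), every $P$ with $\rho D(P)<\ln q$ is attainable as an output. Hence

$$\frac1d\,\mathbb E\sum_jH(Y_j^*)\to\Big(1-\frac1\rho\Big)_+\ln q.$$

*Zipf's law.* Let $p_i\propto i^{-s}$ with $s>1$. Taking $P=e_0$ and a large fixed $N$ in (3) shows that $\Phi\to\ln q$. The normalized objective therefore tends to zero, which is the opposite extreme from (1).

*Accuracy of Theorem 1.* Let $\underline p$ be uniform on $N=\lfloor d/2\rfloor$ words. The channel above with $P=e_0$ has output exactly $e_0$, so $\Phi=\ln q$. On the other hand, $d\Phi-G\ge H(\underline X)=\ln N$. Thus $\ln^2d$ cannot be replaced by $o(\ln d)$.

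## IV. On the Flexibility of Linear Transformations

### A. Exchangeable Priors

A prior on the distribution of $\underline X$ is *exchangeable* if it is invariant under permutations of the words. Drawing from it amounts to drawing the sorted vector $\underline p$ and then an independent random representation. Theorem 1 therefore gives

$$\mathbb EG=\big(d+O(\ln^2d)\big)\,\mathbb E\Phi(\underline p).\tag{4}$$

This allows us to identify all exchangeable priors for which (1) holds.

**Theorem 2.** *For any sequence of exchangeable priors,*

$$\lim_{d\to\infty}\frac1d\,\mathbb E\sum_{j=1}^dH(Y_j^*)=\ln q\quad\Longleftrightarrow\quad\lim_{d\to\infty}\mathbb E\tau_d=0.$$

*For the symmetric Dirichlet prior with parameter $\alpha_d$, this holds if and only if $\alpha_dm/d\to\infty$.*

The proof is in Appendix B. For Zipf's law the condition holds exactly when $s\le1$. The limiting normalized objective therefore drops from $\ln q$ to $0$ as $s$ passes $1$.

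### B. The Uniform Prior

For the prior of [1] we can go beyond the accuracy of (4).

**Theorem 3.** *Let the distribution of $\underline X$ be uniform on the simplex. Then*

$$\mathbb E\sum_{j=1}^dH(Y_j^*)=d\ln q-\frac1{q^d}\Big[d^2\ln q+\frac{q-5}2\,d\ln d+c_qd+O(\ln^2d)\Big],$$

*where $c_q=1+\frac{q-3}2\ln\ln q-\ln(q-1)-\ln\Gamma\big(\frac{q-1}2\big)$.*

The proof is in Appendix C. For $q=2$ the expansion reads, in bits,

$$\mathbb E\sum_{j=1}^dH(Y_j^*)=d-2^{-d}\Big[d^2-\frac32d\log_2d+d\log_2\frac e{\sqrt{\pi\ln2}}+O(\ln^2d)\Big].$$

Consequently, the expected total correlation $\sum_jH(Y_j^*)-H(\underline X)$ converges exponentially fast to $-(-\psi(2))/\ln2\approx0.61$ bits. The order permutation achieves at most $0.0162+o(1)$ bits [5]. Linear and non-linear transformations are thus separated by a constant, which the normalization in (1) cannot detect.

## V. Conclusion

We have determined the average gain of linear ICA over any fixed finite field, for every probability vector under a random representation and hence for every exchangeable prior. Linear transformations save a positive fraction of the rate exactly when the $d$ most probable words carry non-vanishing mass. Under the uniform prior they save an exponentially small amount. We leave open whether $\ln^2d$ can be reduced to $\ln d$ in Theorem 1, and what happens when $q$ grows with $d$.

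## Appendix A: Proof of Theorem 1

Put $w_i=p_i-1/m$ and $\sigma=\|w\|$, and drop $\underline p$ from the notation. If $\sigma=0$ then $G=D^*=\Phi=0$, so we assume $\sigma>0$.

Let $y(a)=(a\cdot x_i)_{i\le m}\in\mathbb F^m$, and let $\nu^\otimes$ denote the product of the $\nu_i$. Densities of sets and distributions on $\mathbb F^m$ are taken relative to the uniform distribution $U^m$. To *mix a channel at rate $\epsilon$* means to replace each $\nu_i$ by $(1-\epsilon)\nu_i+\epsilon U$. Mixing preserves balance and multiplies the cost by at most $1-\epsilon$.

Lemmas 1 and 2 give the upper bound on $D^*$. Lemmas 3 and 4 produce many linearly independent good rows when the $x_i$ are drawn independently. Lemma 5 transfers this to a random representation.

**Lemma 1.**

*(a) If $0<\epsilon\le1/3$ and $\|Q-P\|\le\epsilon\|P-U\|$, then $|D(Q)-D(P)|\le C\epsilon\ln(1/\epsilon)D(P)$.*

*(b) We have $\Phi\ge c\sigma^2$ and $\Phi_R\le CR\sigma^2$.*

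*(c) If $R=\ln m+O(\ln d)$, then $\Phi_R\le(1+C\ln^2d/d)\Phi$.*

**Proof.** (a) Let $r=\|P-U\|\le1$. If $r\le1/(4q)$, all entries along the segment from $P$ to $Q$ are at least $1/(2q)$. The gradient of $D$ along the simplex has norm $O(r)$ there, so the difference is $O(\epsilon r^2)$ and (2) applies. If $r>1/(4q)$, then $D(P)\ge c$, and we use the modulus of continuity $O(\epsilon\ln(1/\epsilon))$ of $t\ln t$ on $[0,1]$.

(b) A balanced channel satisfies $\bar\nu-U=\sum_iw_i(\nu_i-U)$. By Cauchy–Schwarz and (2), $D(\bar\nu)\le2q\sigma^2I(\nu)$. For the lower bound, take $\nu_i=U+\frac{w_i}{q\sigma}(e_0-e_1)$. This channel is balanced, has cost at most $2/q$, and has output $U+\frac\sigma q(e_0-e_1)$.

(c) Mix an optimal channel for $\Phi_R$ at a rate $O(\ln d/d)$ that brings its cost below $\ln m$, and apply (a). ∎

Let $\mathcal B\subset\mathbb F^m$ be the set of sequences in which every symbol appears $m/q$ times. Under a random representation, $y(a)$ is uniform on $\mathcal B$ for each $a\ne0$.

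**Lemma 2.** *Let $E\subset\mathcal B$ satisfy $|E|\ge e^{-R}|\mathcal B|$, where $R\le3\ln m$. The marginals of the uniform distribution on $E$ form a balanced channel of cost at most $R+C$.*

**Proof.** Call this distribution $\eta$ and its marginals $\nu_i$. Balance follows from $E\subset\mathcal B$. We have

$$I(\nu)=D(\eta\|U^m)-D(\eta\|\nu^\otimes)\le R-\ln U^m(\mathcal B)+\ln\nu^\otimes(\mathcal B).\tag{5}$$

Stirling's formula gives $U^m(\mathcal B)\ge cm^{-(q-1)/2}$, so $I(\nu)\le Cd$. By (2), all but $Cd$ indices satisfy $\nu_i\ge U/2$ entrywise.

For each such index, sample from $\nu_i$ by tossing a fair coin, using $U$ on heads and $2\nu_i-U$ on tails. Except with probability $e^{-cm}$, there are $k\ge m/4$ heads. Condition on the coins and on all coordinates other than these $k$. Membership in $\mathcal B$ then prescribes the symbol counts of $k$ independent uniform symbols, which has probability at most $Ck^{-(q-1)/2}$. Hence $\nu^\otimes(\mathcal B)\le Cm^{-(q-1)/2}$, and (5) proves the claim. ∎

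**Lemma 3.** *Let $f(y)=\sum_if_i(y_i)$ have mean zero under $U^m$. Suppose that $f$ has mean $\mu\ge0$ under $\nu^\otimes$, where $I(\nu)\le\ln m$. Then the set $\{f\ge(1-C\ln d/d)\mu\}$ has density at least $d^{10}/m$.*

**Proof.** Put $b=3\ln d$ and $R=\ln m-77\ln d$. For $t\ge0$ let $\Lambda(t)=\ln\mathbb E_{U^m}e^{tf}\ge0$. The density $L_t=e^{tf-\Lambda(t)}$ defines a product distribution, with marginals $\nu^t_i$. Let $\mu_t$ be the mean of $f$ under it.

The cost $I(\nu^t)$ is continuous in $t$ and vanishes at $t=0$. As $t\to\infty$ it tends to $-\ln U^m(f=\max f)$. If this limit is at most $R$, the set of maximizers proves the lemma.

Otherwise, choose $t>0$ with $I(\nu^t)=R$. Then $t\mu_t=R+\Lambda(t)\ge R$. Mix $\nu$ at rate $1-R/\ln m$. The result has cost at most $R$ and gives $f$ the mean $\mu R/\ln m$. The Gibbs variational inequality yields $t\mu R/\ln m\le R+\Lambda(t)$, that is,

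$$\mu_t\ge\mu R/\ln m.\tag{6}$$

Under the density $L_t$ we can write

$$\ln L_t-R=t(f-\mu_t)=\sum_i\ell_i,\qquad\ell_i=\ln(q\nu_i^t(y_i))-D(\nu_i^t),$$

where the $\ell_i$ are independent and centered. Since $u\ln^2u\le(u-1)^2$, their total variance satisfies $s^2\le q\sum_i\|\nu_i^t-U\|^2\le Cd$.

If $|\ell_i|>b$, then $q\nu_i^t(y_i)<d^{-2}$. By (2), at most $Cd$ pairs $(i,y_i)$ have this property. Each contributes $O(d^{-2}\ln^3d)$ to the third absolute moments. Therefore $\sum_i\mathbb E|\ell_i|^3\le bs^2+1$.

Let $B=\{|\sum_i\ell_i|\le22b\}$. If $s\le11b$, Chebyshev's inequality gives $B$ probability at least $3/4$ under $L_t$. If $s>11b$, we use the Berry–Esseen theorem [16]: the distribution function of $\sum_i\ell_i/s$ is within $s^{-3}\sum_i\mathbb E|\ell_i|^3\le2b/s$ of the standard normal one. A standard normal variable lies in $[-u,u]$ with probability at least $0.48u$ for $u\le1$. So $B$ has probability at least $(0.48\cdot11-4)b/s\ge1/d$.

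On $B$ we have $L_t\le e^{R+22b}$, and hence $U^m(B)\ge d^{-1}e^{-R-22b}=d^{10}/m$. On $B$ we also have $f\ge\mu_t-22b/t\ge\mu_t(1-22b/R)$. Together with (6), this proves the lemma. ∎

Let $T_t$ be the noise operator on $\mathbb F^m$ that resamples each coordinate from $U$, independently with probability $1-e^{-t}$. We use the hypercontractive inequality [17]: there is $\alpha=\alpha(q)>0$ such that, in every dimension and for all $t\ge0$ and all functions $g$,

$$\|T_tg\|_{L^2(U^m)}\le\|g\|_{L^r(U^m)},\qquad r=1+e^{-4\alpha t}.\tag{7}$$

From now on, $n=d-\lceil5\log_2d\rceil$.

**Lemma 4.** *There is $A=A(q)$ with the following property. Let $B\subset\mathbb F^m$ have density at least $d^{10}/m$. Put $g_0=1_B/U^m(B)$, $\epsilon=A\ln d/d$ and $g=T_\epsilon g_0$. If $x_1,\dots,x_m$ are independent and uniform in $\mathbb F^d$, one can choose random nonzero rows $a_1,\dots,a_n$, depending on the $x_i$, such that:*

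*(a) the distribution of each $y(a_j)$ is within $Cd^{-5}$, in total variation, of the distribution with density $g$;*

*(b) the rows are linearly independent with probability at least $1-Cd^{-5}$.*

**Proof.** For fixed linearly independent rows, the sequences $y(a)$ are independent and uniform in $\mathbb F^m$. Also $0<g\le md^{-10}$, and $g$ has mean $1$. Hence

$$Z=\frac1{m-1}\sum_{a\ne0}g(y(a))$$

has mean $1$ and variance at most $\frac{q-1}{m-1}\mathbb Eg^2\le Cd^{-10}$. Given the $x_i$, draw $a_1,\dots,a_n$ independently, with probabilities $g(y(a))/((m-1)Z)$.

(a) Relative to uniform $x_i$ and an independent uniform nonzero row, the pair $((x_i),a_j)$ has density $g(y(a))/Z$. Under the density $g(y(a))$, the sequence $y(a)$ has density exactly $g$. The $L^1$ distance between these two densities is $\mathbb E|Z-1|\le Cd^{-5}$.

(b) If the rows are dependent, they contain a minimal dependent subfamily, of some size $k\ge2$. Its first $k-1$ members are independent, and the last is their combination with nonzero coefficients $\gamma_1,\dots,\gamma_{k-1}$. Fix the indices and the coefficients. Sum over the at most $(m-1)^{k-1}$ values of the first $k-1$ rows. This shows that the event occurs together with $Z\ge1-1/d$ with probability at most $4J/(m-1)$, where

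$$J=\mathbb E\Big[g(y^1)\cdots g(y^{k-1})\,g\Big(\sum_{l<k}\gamma_ly^l\Big)\Big]$$

and the $y^l$ are independent and uniform in $\mathbb F^m$.

Fix a nontrivial additive character $\chi$ of $\mathbb F$ and write $g(y)=\sum_u\hat g(u)\chi(u\cdot y)$. Then $J=\sum_u\hat g(u)\prod_{l<k}\hat g(-\gamma_lu)$. We have $\hat g(u)=e^{-\epsilon|u|}\hat g_0(u)$, where $|u|$ is the Hamming weight, and $|\hat g_0|\le1$. By Cauchy–Schwarz,

$$J\le\sum_ue^{-k\epsilon|u|}|\hat g_0(u)||\hat g_0(-\gamma_1u)|\le\sum_ue^{-k\epsilon|u|}|\hat g_0(u)|^2=\|T_{k\epsilon/2}g_0\|_{L^2}^2.$$

Since $\|g_0\|_{L^r}^2\le m^{2(r-1)/r}$, inequality (7) gives $J\le m^{1-\tanh(\alpha k\epsilon)}$. Also $\Pr(Z<1-1/d)\le Cd^{-8}$. The probability of dependence is therefore at most

$$Cd^{-8}+C\sum_{k=2}^n\binom nk(q-1)^km^{-\tanh(\alpha k\epsilon)}.$$

By the entropy bound on Hamming balls, choose $\delta=\delta(q)\in(0,1)$ with $\sum_{k\le\delta d}\binom dk(q-1)^k\le m^{1/4}$. Put $A=12/(\alpha\delta)$.

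For $k\le\delta d$, use $\tanh u\ge\frac12\min(u,1)$. It gives $m^{-\tanh(\alpha k\epsilon)}\le d^{-4k}+m^{-1/2}$. These terms sum to at most $\sum_{k\ge2}(qd^{-3})^k+m^{-1/4}\le Cd^{-6}$.

For $k>\delta d$, we have $1-\tanh(\alpha k\epsilon)\le2e^{-2\alpha k\epsilon}\le2/d$, so $m^{-\tanh(\alpha k\epsilon)}\le q^2/m$. These terms sum to at most $q^{2+n-d}\le Cd^{-5}$. ∎

For $z\in\mathbb R^M$ define the smooth maximum

$$F(z)=\beta^{-1}\ln\sum_{k=1}^Me^{\beta z_k},\qquad\beta=m^{1/6}.\tag{8}$$

It is within $\beta^{-1}\ln M$ of $\max_kz_k$. Its second and third derivatives are $\beta$ times a covariance and $\beta^2$ times a third central moment, under weights proportional to $e^{\beta z_k}$. On vectors of bounded supremum norm they are therefore $O(\beta)$ and $O(\beta^2)$.

**Lemma 5.** *Let $v:\mathbb F^d\to[-K,K]^M$. Let $(x_i)$ be a uniformly random ordering of $\mathbb F^d$, and let $x_1',\dots,x_m'$ be independent and uniform in $\mathbb F^d$. Then*

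$$\Big|\mathbb E\max_k\sum_iw_iv_k(x_i)-\mathbb E\max_k\sum_iw_iv_k(x_i')\Big|\le CK\sigma(1+\ln M)\,m^{-1/6}.$$

**Proof.** Rescale so that $K=\sigma=1$. Neither expectation depends on the order of the weights. Since $\sum_iw_i=0$ and $|w_i|\le1$, we can order them so that all partial sums lie in $[-1,1]$: whenever the current sum is nonzero, choose next a weight of the opposite sign.

Take the two sequences independent, and put

$$S_t=\sum_{i\le t}w_iv(x_i)+\sum_{i>t}w_iv(x_i'),\qquad\Delta_{st}=v(x_s)-v(x_t).$$

Given $x_1,\dots,x_{t-1}$, the word $x_t'$ equals each of them with probability $1/m$, and is otherwise distributed as $x_t$. Hence

$$\mathbb EF(S_{t-1})-\mathbb EF(S_t)=\frac1m\sum_{s<t}\mathbb E\big[F(S_t+w_t\Delta_{st})-F(S_t)\big].\tag{9}$$

Exchanging $x_s$ and $x_t$ preserves the distribution. It turns the bracket into $F(S_t-w_s\Delta_{st})-F(S_t+(w_t-w_s)\Delta_{st})$. The average of the two brackets is

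$$\frac{w_sw_t}2\int_0^1\!\!\int_0^1\nabla^2F\big(S_t+(uw_t-u'w_s)\Delta_{st}\big)[\Delta_{st},\Delta_{st}]\,du\,du'.$$

Its expectation is $\frac12w_sw_t\big(\kappa_{st}+O(\beta^2(|w_s|+|w_t|))\big)$, where

$$\kappa_{st}=\mathbb E\,\nabla^2F(S_t)[\Delta_{st},\Delta_{st}]=O(\beta).$$

Let $r<t$ minimize $|w_r|$. Exchanging $x_s$ and $x_r$ turns $\Delta_{st}$ into $\Delta_{rt}$ and moves $S_t$ by at most $4|w_s|$ in the supremum norm. So $\kappa_{st}=\kappa_{rt}+O(\beta^2|w_s|)$, where $\kappa_{rt}$ does not depend on $s$. Summing (9) over $t$ and using $\sum_t|w_t|\le\sqrt m$ gives

$$|\mathbb EF(S_0)-\mathbb EF(S_m)|\le\frac Cm\Big(\beta\sum_t|w_t|\Big|\sum_{s<t}w_s\Big|+\beta^2\sum_{s,t}w_s^2|w_t|\Big)\le\frac{C\beta^2}{\sqrt m}.$$

Adding the smoothing error $\beta^{-1}\ln M$ completes the proof. ∎

**Proof of Theorem 1.** *Upper bound on the gain.* We always have $\|P_a-U\|\le\sum_i|w_i|\le\sigma\sqrt m$. If $D(P_a)>\Phi$, then also $\|P_a-U\|\ge c\sigma$, by (2) and Lemma 1(b). This region of the simplex consists of $O(d)$ dyadic shells of dimension $q-1$. It can therefore be covered by $Cd^q$ convex cells of the form

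$$\{Q:\ \|Q-P\|\le\|P-U\|/d\},$$

where $Q$ ranges over distributions on $\mathbb F$. By Lemma 1(a), $D$ varies on each cell by a factor of at most $1+C\ln d/d$.

Fix $a\ne0$ and $R\in[\ln m,3\ln m]$. Suppose that a cell contains $P_a=\sum_ip_ie_{a\cdot x_i}$ with probability at least $e^{-R}$. By convexity, the cell contains the conditional mean of $P_a$ given this event. By Lemma 2, that mean is the output of a balanced channel of cost at most $R+C$. So $D\le(1+C\ln d/d)\Phi_{R+C}$ throughout the cell. A union bound over the other cells and over $a$ gives

$$\Pr\big(D^*>(1+C\ln d/d)\Phi_{R+C}\big)\le Cd^qme^{-R}.$$

Take $R=\ln m+(q+2)\ln d$. By Lemma 1(c), $D^*\le(1+C\ln^2d/d)\Phi$ except with probability $Cd^{-2}$. Next take $R=3\ln m$. By Lemma 1(b), $D^*\le Cd\sigma^2$ except with probability $Cd^qm^{-2}$. Finally, $D^*\le qm\sigma^2$ always. Since $\sigma^2\le C\Phi$, these three bounds give

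$$\mathbb E(dD^*-d\Phi)_+\le C\Phi\ln^2d.\tag{10}$$

*Lower bound on the gain.* Mix an optimal channel for $\Phi$ at rate $1/d$, and call the result $\nu$. Then $\bar\nu\ge U/d$, and Lemma 1(a) gives

$$(1-C\ln d/d)\Phi\le D(\bar\nu)\le\Phi.\tag{11}$$

Define

$$\lambda(z)=\ln(q\bar\nu(z)),\qquad f(y)=\sum_iw_i\lambda(y_i),\qquad\mu=\langle\lambda,\bar\nu-U\rangle\ge0.$$

The mean of $f$ is $0$ under $U^m$ and $\mu$ under $\nu^\otimes$. On $[1/d,q]$ we have $|\ln u|\le C|u-1|\ln d$. Together with (2), this gives

$$\|\lambda\|_\infty\le C\sqrt\Phi\,\ln d,\qquad\mu\le C\Phi\ln d.\tag{12}$$

For $a\ne0$,

$$D(P_a)=\langle\lambda,P_a\rangle+D(P_a\|\bar\nu)\ge\langle\lambda,U\rangle+f(y(a)).$$

Let $\Psi$ be the maximum of $\sum_{j\le n}f(y(a_j))$ over linearly independent $n$-tuples of rows. Every such tuple extends to a basis, and $D\ge0$. Hence

$$G\ge n\langle\lambda,U\rangle+\Psi.\tag{13}$$

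Let $\Psi'$ be the same maximum when the $x_i$ are independent and uniform. Apply Lemma 5 with one coordinate $\sum_j\lambda(a_j\cdot x)$ for each tuple, so that $M\le m^d$ and $K=n\|\lambda\|_\infty$. Since $\sigma\le C\sqrt\Phi$,

$$|\mathbb E\Psi-\mathbb E\Psi'|\le C\Phi\,d^3m^{-1/6}\ln d\le C\Phi.\tag{14}$$

We now work with independent $x_i$. Let $B$ be the set of Lemma 3, and let $g$ and $a_1,\dots,a_n$ be given by Lemma 4. Since $f$ is a mean-zero sum of functions of single coordinates, $T_\epsilon f=e^{-\epsilon}f$. The mean of $f$ under $g$ is therefore at least $(1-C\ln d/d)\mu$.

Put $f^*=\max_{a\ne0}|f(y(a))|$. By Hoeffding's inequality,

$$\Pr(f^*>t)\le2m\exp\big(-t^2/(2\sigma^2\|\lambda\|_\infty^2)\big).$$

The same tail bound holds for $|f|$ under $g$, because $g\le m$. Both variables thus have second moment at most $Cd\sigma^2\|\lambda\|_\infty^2\le Cd^2\Phi^2$. Lemma 4(a), a maximal coupling and Cauchy–Schwarz now give

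$$\mathbb Ef(y(a_j))\ge(1-C\ln d/d)\mu-Cd^{-3/2}\Phi.$$

Moreover, $\Psi'\ge\sum_jf(y(a_j))-2nf^*1_{\{\text{the rows are dependent}\}}$. By Lemma 4(b) and Cauchy–Schwarz, the last term has expectation $O(d^{-1/2}\Phi)$. Using (12), we obtain $\mathbb E\Psi'\ge n\mu-C\Phi\ln^2d$.

Since $\langle\lambda,U\rangle+\mu=D(\bar\nu)$ and $n=d-O(\ln d)$, inequalities (11), (13) and (14) yield

$$\mathbb EG\ge nD(\bar\nu)-C\Phi\ln^2d\ge d\Phi-C\Phi\ln^2d.\tag{15}$$

Finally, $G\le dD^*$ and $|u|=2u_+-u$. Thus (10) and (15) prove the theorem for both $G$ and $dD^*$. ∎

## Appendix B: Proof of Theorem 2

We have $\sum_{i>d}p_i^2\le p_d\le\tau_d/d$. For a channel of cost at most $\ln m$, Cauchy–Schwarz and (2) give

$$\|\bar\nu-U\|\le\tau_d+\Big(\sum_{i>d}p_i^2\Big)^{1/2}(2\ln m)^{1/2}\le C\sqrt{\tau_d}.$$

Hence $\Phi\le C\tau_d$. Conversely, use (3) with $N=d$ and $P=(U+e_0)/2$. The cost is at most $\frac12\ln m+o(1)$, so $\Phi\ge c\tau_d^2-o(1)$ uniformly in $\underline p$. Therefore $\mathbb E\Phi\to0$ if and only if $\mathbb E\tau_d\to0$, and (4) proves the first claim.

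For the Dirichlet prior, $\mathbb E\sum_ip_i^2=(\alpha_d+1)/(\alpha_dm+1)$, and $\tau_d^2\le d\sum_ip_i^2$. Now draw $d+1$ samples from the source. The probability that the last one repeats an earlier one is at most $\mathbb E\tau_d$. By the Pólya urn rule, it is at least $d/(\alpha_dm+d)$. Thus

$$\frac d{\alpha_dm+d}\le\mathbb E\tau_d\le\Big(\frac dm+\frac d{\alpha_dm}\Big)^{1/2},$$

which proves the second claim. ∎

## Appendix C: Proof of Theorem 3

Identify $\mathbb R^m$ with the real functions on $\mathbb F^d$. For $a\ne0$, let $\Pi_a$ be the orthogonal projection onto the functions of $a\cdot x$ that sum to zero. It has rank $q-1$, and its diagonal entries equal $(q-1)/m$. It depends only on the line spanned by $a$. The $N=(m-1)/(q-1)$ lines give mutually orthogonal projections, since non-proportional linear forms of a uniform word are independent. Put

$$V(\xi)=\max_{a_1,\dots,a_d}\sum_{j=1}^d\|\Pi_{a_j}\xi\|^2,$$

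where the maximum is over bases.

**Lemma 6.** *If $\zeta$ is a standard Gaussian vector in $\mathbb R^m$, then*

$$\tfrac12\mathbb EV(\zeta)=d^2\ln q+\tfrac{q-5}2d\ln d+c_qd+O(\ln^2d).$$

**Proof.** The $N$ variables $\frac12\|\Pi_a\zeta\|^2$ are independent Gamma variables with shape $\kappa=(q-1)/2$. Let $Q_1>\dots>Q_N$ be their ordered values. The corresponding ordering of the lines is uniform and independent of these values.

Put $\ell=\lceil2\log_2d\rceil$. Each of the $N$ hyperplanes contains less than a $1/q$ fraction of the lines. The first $d+\ell$ lines therefore fail to span $\mathbb F^d$ with probability at most $Nq^{-d-\ell}\le d^{-2}$. Hence

$$(1-d^{-2})\sum_{j=\ell+1}^{d+\ell}\mathbb EQ_j\le\tfrac12\mathbb EV(\zeta)\le\sum_{j=1}^d\mathbb EQ_j.\tag{16}$$

Let $\phi(t)$ be the point at which the Gamma tail equals $e^{-t}$. The tail at $u$ is $u^{\kappa-1}e^{-u}(1+O(1/u))/\Gamma(\kappa)$ for large $u$. So for $t\ge2$,

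$$\phi(t)=t+(\kappa-1)\ln t-\ln\Gamma(\kappa)+O(\ln t/t),$$

and $\phi$ is bounded on $[0,2]$. We may write $Q_j=\phi(E_j)$, where $E_j$ is the $j$th largest of $N$ independent standard exponential variables. It has mean $\sum_{i=j}^N1/i$ and variance at most $\pi^2/6$.

Put $r_0=(\kappa-1)\ln\ln N-\ln\Gamma(\kappa)$. For $t\ge\frac12\ln N$ we have $|\phi(t)-t-r_0|\le C(\ln d+|t-\ln N|)/d$. For smaller $t$ this difference is $O(\ln d)$. When $j\le2d$, Chebyshev's inequality gives $\Pr(E_j<\frac12\ln N)=O(d^{-2})$. Thus, uniformly in $j\le2d$,

$$\mathbb EQ_j=\ln(N/j)+r_0+O\Big(\frac1j+\frac{\ln d}d\Big).$$

Since $\ln\binom{d+\ell}\ell=O(\ln^2d)$, both sides of (16) equal $d(\ln N+r_0-\ln d+1)+O(\ln^2d)$. Substituting $N=(q^d-1)/(q-1)$ completes the proof. ∎

**Proof of Theorem 3.** Let $\xi\in\mathbb R^m$ have independent standard exponential entries, with sum $S$. Then $\xi/S$ is uniform on the simplex and independent of $S$. We take it as the distribution of $\underline X$.

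We have $\|\Pi_a(\xi/S)\|^2=\frac qm\|P_a-U\|^2$. On the whole simplex, $D(P)=\frac q2\|P-U\|^2+O(\|P-U\|^3)$. Therefore

$$G=\tfrac m2V(\xi/S)+O\big(d\max_{a\ne0}\|P_a-U\|^3\big).$$

The variable $S(P_a(z)-1/q)=\sum_x(\xi_x-1)(1_{\{a\cdot x=z\}}-1/q)$ has twelfth moment $O(m^6)$. Since $S$ is independent of $P_a$ and $\mathbb ES^{12}\ge m^{12}$, we get $\mathbb E\|P_a-U\|^{12}=O(m^{-6})$. Summing over $a$ and applying Jensen's inequality gives $\mathbb E\max_a\|P_a-U\|^3=O(m^{-5/4})$. Also $\mathbb EV(\xi)=m(m+1)\mathbb EV(\xi/S)$. Hence

$$\mathbb EG=\frac{\mathbb EV(\xi)}{2(m+1)}+O(dm^{-5/4}).\tag{17}$$

It remains to replace $\xi$ by $\zeta$. The quantity $\sqrt{V(\xi)}$ is the maximum of $\langle u,\xi-\mathbf 1\rangle$ over unit vectors $u$ in a union of at most $m^d$ subspaces, each of dimension $(q-1)d$. The diagonal entries of the projections show that $\|u\|_\infty\le\sqrt{qd/m}$ for all these vectors. Replace each unit sphere by a $1/m$-net. This changes the maximum by a relative amount of at most $1/m$, and leaves $M$ vectors with $\ln M=O(d^2)$.

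Apply the smooth maximum (8) to these $M$ linear forms, and replace the entries $\xi_x-1$ by $\zeta_x$ one at a time. Their first two moments agree, so by Taylor's formula each replacement changes the expectation by $O(\beta^2(d/m)^{3/2})$. Adding the $m$ replacement errors, the smoothing error and the net error gives

$$\big|\mathbb E\sqrt{V(\xi)}-\mathbb E\sqrt{V(\zeta)}\big|=O(d^2m^{-1/6}).$$

The function $\sqrt V$ is $1$-Lipschitz. By the Poincaré inequality, such a function has variance at most $4$ under independent standard exponentials and at most $1$ under independent standard Gaussians [18]. Lemma 6 gives $\mathbb E\sqrt{V(\zeta)}=O(d)$. It follows that $\mathbb EV(\xi)=\mathbb EV(\zeta)+O(1)$. Lemma 6 and (17) now prove the theorem. ∎
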